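# The Price of Myopia in Adaptive Caching Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache is *myopic* if it learns nothing about what happens upstream of it. LRU, LFU, and FIFO are myopic, while the adaptive algorithm of Ioannidis and Yeh that attains $1-1/e$ of the optimal caching gain is not. We determine how much can be attained without upstream feedback.

Call a network *uniform* if the cost of reaching a source from a given cache is the same for all requests, as in a hierarchy with one origin or under the hit-rate objective. On uniform networks with at most $d$ caches per path, we give a myopic path replication policy whose long-run gain is at least $(d+1)/(2d)$ of the optimum. No myopic policy that treats item names symmetrically and uses only private randomness does better, even on hierarchies. For unbounded depth, no myopic policy beats $1/2$, even with shared hash functions and unlimited computation. The optimal ratio for unbounded depth becomes exactly $b/(b+1)$ with $b$ times the storage. With the original storage and request costs scaled by hidden factors in $[1,M]$, it is exactly $\min\{1/M,\,1/(1+\sqrt M)\}$.

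We also settle the performance of greedy path replication, which Ioannidis and Yeh left open. As its averaging rate tends to zero, its worst-case ratio is exactly $1/d-1/(4d^2)$.

## 1. Introduction

In a caching network, a request travels along a fixed path until it meets a copy of the item it asks for. The item then returns along the same path. Under *path replication*, a cache may keep an item only when such a response passes through it. Performance is measured by the *caching gain*, the routing cost that the caches save.

Ioannidis and Yeh [1] showed that path replication with LRU, LFU, or FIFO can obtain an arbitrarily small fraction of the optimal gain. They attributed this to myopia: these policies ignore what a miss costs upstream. They gave a gradient algorithm that collects upstream information and attains $1-1/e$ of the optimum. They also proposed a lighter heuristic, *greedy path replication*, which did very well in simulations, and asked for its formal analysis.

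Their counterexample depends on two items having very different miss costs. It does not apply to a hierarchy in front of one origin server, or to an operator who wants to maximize the hit rate. In those settings all misses at a given cache are equally far from a source, but the cache still does not know which items the caches above it will serve. We ask how much this ignorance costs, and what a cache should do about it.

We make the following contributions, stated for Poisson demand.

- **The exact ratio at every depth.** On uniform networks with at most $d$ caches per path, the best ratio of a symmetric myopic policy is $(d+1)/(2d)$. Here *symmetric* means that the policy has no shared randomness and is indifferent to item names. The optimal policy needs only a hop count in each request. We also find the exact ratio when the policy has $b$ times the storage of the optimum, for every integer $b$.
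- **A limit for all myopic policies.** On hierarchies of unbounded depth, the best ratio is $b/(b+1)$. The upper bound is unconditional. It allows shared hash functions, unlimited computation, and arbitrary messages attached to requests. Guaranteeing a fraction $1-\delta$ of the optimum therefore requires at least $1/\delta-1$ times the storage.
- **The exact effect of hidden costs.** If the costs of each request are scaled by a hidden factor in $[1,M]$, the best myopic ratio for unbounded depth and $b=1$ is $\min\{1/M,\,1/(1+\sqrt M)\}$. This is the sharp form of the negative result in [1].
- **The exact ratio of greedy path replication.** For arbitrary edge weights, its worst-case ratio tends to $1/d-1/(4d^2)$ as its averaging rate tends to zero. The worst case occurs on a hierarchy.

| Caches per path | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Best symmetric myopic policy | $1$ | $3/4$ | $2/3$ | $5/8$ | $1/2$ |
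| Greedy path replication | $3/4$ | $7/16$ | $11/36$ | $15/64$ | $0$ |

*Table 1: Exact worst-case ratios on uniform networks, without extra storage.*

Upstream feedback is thus necessary for a $1-1/e$ guarantee even on hierarchies. On the other hand, greedy path replication uses such feedback and still has a worse guarantee on hierarchies than the best policy without it.

The main difficulty is the bound for policies that share a hash function. Such caches can divide the catalog among themselves without communicating, which defeats the simplest hard instances. We build hierarchies in which each cache sees a small, well-mixed sample of an item's traffic, and show by convexity that coordination then gives no asymptotic advantage.

Section 2 reviews related work and Section 3 gives the model. Section 4 bounds what myopic policies can achieve, and Section 5 gives matching policies. Section 6 analyzes greedy path replication, and Section 7 concludes.

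## 2. Related Work

The $1-1/e$ approximation for offline placement is due to Shanmugam et al. [2]. Ioannidis and Yeh made it distributed and adaptive [1] and extended it to joint routing [3]. Li et al. [4] extended it to adversarial requests. Neglia et al. [5] give an LRU variant that is asymptotically optimal under two standard approximations. All these adaptive schemes tell a cache something about the other copies that could serve its requests.

Distributed placement in hierarchies is studied in [6, 7], and selfish placement in [8]. The factor $1/2$ is classical for locally greedy submodular maximization [9], and for equilibria and no-regret play in utility games [10, 11]. Our $b/(b+1)$ guarantee is in this tradition. Our contributions are the better guarantee at each finite depth, the treatment of hidden costs, and the matching impossibility results.

Myopic caching in a hierarchy resembles online allocation, with caches arriving from the bottom up. Our construction borrows from Karp, Vazirani, and Vazirani [12] the idea of letting random competitors drop out. Kapralov, Post, and Vondrák [13] prove that efficient online algorithms cannot beat $1/2$ for coverage valuations unless $\mathrm{NP}=\mathrm{RP}$. Mehta and Panigrahi [14] prove a bound of $1/2$ for non-adaptive matching with stochastic rewards. Our final calculation is similar to theirs. Our bound, however, needs no complexity assumption, compares with an integral optimum, and holds on a single tree.

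Our algorithm combines online gradient ascent [15], previously applied to caching in [16], with an accounting in the style of online primal-dual analysis [17].

## 3. Model

### 3.1 Caches, Requests, and the Caching Gain

We use the model of [1]. Items have equal size, and each is stored permanently at its designated sources. Node $v$ has $c_v$ further slots, and is a *cache* if $c_v\ge1$. A request $r=(i,p)$ asks for item $i$ along a simple path $p$ that ends at the first source of $i$ it meets. Requests arrive as independent Poisson processes with rates $\lambda_r$ and are served instantaneously. Carrying an item across an edge costs that edge's nonnegative weight. The *depth* of a network is the largest number of caches that a path visits before its source.

Let $s_r(v)$ be the cost of carrying the item of $r$ from its source to $v$. This is the saving when $v$ serves $r$. An allocation $X=[x_{vi}]$, with $x_{vi}\in\{0,1\}$, has caching gain
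$$F(X)=\sum_{r=(i,p)}\lambda_r\max_{v\in p}\,s_r(v)\,x_{vi}.$$
Let $X^*$ maximize $F$ subject to $\sum_i x_{vi}\le c_v$, and write $F^*=F(X^*)$.

A network has *spread $M$* if
$$s_r(v)=\alpha_r\sigma_v\qquad\text{for some }\sigma_v\ge0\text{ and }\alpha_r\in[1,M], \tag{1}$$
for every request $r$ and every cache $v$ on its path. It is *uniform* if this holds with $M=1$. Two classes of uniform networks are of particular interest:

- Any network in which the last edge of each path has weight 1 and its other edges have weight 0. Here $F$ is the hit rate.
- Any *hierarchy*, meaning a tree whose root is the only source of every item, with arbitrary weights.

The counterexample of [1] has spread $M$, where $M$ is its large edge weight.

### 3.2 Myopic Policies

Under a *myopic* policy, all caches run the same program. The program sees the cache's capacity, a common clock, private coins, and a random seed shared by all caches. It also sees the requests that reach the cache, with any *tags* that earlier caches attached to them. It may know $d$, $b$, and $M$. It is told nothing about the rest of a request's path, and a response carries only the item. In particular, a cache that measures the latency of its misses is not myopic.

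Items are known by their names. We take names to be points of $[0,1]$, so that independent random names are almost surely distinct, and we assume that policies are measurable. A myopic policy is *symmetric* if it ignores the shared seed and commutes, in distribution, with every renaming of the items. LRU, LFU, FIFO, and random replacement are symmetric when they start empty and break ties at random. A policy that hashes names need not be.

We give the policy $bc_v$ slots at $v$, for an integer $b\ge1$, while $F^*$ always refers to the capacities $c_v$. The policy's *ratio* on a class of networks is the infimum, over networks in the class with $F^*>0$, of
$$\liminf_{T\to\infty}\frac1{TF^*}\int_0^T\mathbb E\,F(X(t))\,dt .$$

### 3.3 The Optimal Ratios

Define
$$\Gamma_1=1,\qquad \Gamma_n=\min_{0\le y\le1}\Big\{y+(1-y)\Big(1-\frac yb\Big)\Gamma_{n-1}\Big\}. \tag{2}$$
For $b=1$ this gives $\Gamma_n=1-1/(4\Gamma_{n-1})$, and hence $\Gamma_n=(n+1)/(2n)$. For any $b$, we have $\Gamma_2=1-1/(4b)$.

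With $\Gamma$ in place of $\Gamma_{n-1}$, the expression in braces equals
$$\Gamma+y\Big(1-\Gamma\,\frac{b+1}{b}\Big)+\frac{y^2\Gamma}{b}.$$
Its minimum is continuous and nondecreasing in $\Gamma$. It is at most $\Gamma$, with equality exactly when $\Gamma\le b/(b+1)$. Hence $\Gamma_n$ decreases to $\Gamma_\infty=b/(b+1)$. Finally, let
$$\Gamma(M)=\min\Big\{\frac1M,\ \frac1{1+\sqrt M}\Big\}.$$

## 4. Myopic Suboptimality

Consider a root cache above many leaf caches, each with one slot. Every leaf sees two items at equal rates: one common to all leaves, and one of its own. The optimum stores the common item at the root and the others at the leaves, and so serves everything.

A myopic leaf cannot tell its two items apart, so about a quarter of the requests are lost. If the common item is slightly more popular and every leaf keeps its most popular item, about half are lost. The next theorem extends this example to many levels.

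**Theorem 1.**

*(a) On hierarchies of depth at most $d$, no symmetric myopic policy has ratio above $\Gamma_d$. For $d\le2$, this holds for every myopic policy.*

*(b) On hierarchies of unbounded depth, no myopic policy has ratio above $b/(b+1)$.*

*(c) For $b=1$, on networks of spread $M$ and unbounded depth, no myopic policy has ratio above $\Gamma(M)$.*

*These bounds hold even if each cache knows the topology, demand, and history of the subtree below it, and can load any item for free.*

### 4.1 A Family of Hierarchies

A *template* is a forest of caches together with finitely many Poisson request streams. A stream either enters at a cache and climbs to the root of that cache's tree, or meets no cache. Requests that are not served *leave* the template. A template has $N$ *public* items, numbered $1,\dots,N$ and all having the same total rate. Its other items are *private*.

We start with two public items of rate 1 and no caches, and apply two operations. In both, each copy of a template gets its own caches, streams, and private items.

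**Mixing.** Choose $N'>N$. The new template has $N'$ public items. For every injection $\phi:[N]\to[N']$, it contains a copy of the old template in which public item $j$ is identified with $\phi(j)$.

**Capping.** Choose $\varepsilon\in(0,1]$ and $x\in(0,1)$ such that $1/\varepsilon$ and $xN$ are integers. The new template has $N$ public items and contains $N/\varepsilon$ copies of the old one. Of these, $N$ are *capped*: each gets a new cache of capacity $xN$, which receives every request leaving that copy. In the $s$-th capped copy, the public items $s+1,\dots,s+xN\pmod N$ are replaced by new private items. All other public items keep their numbers.

Stage $\ell=1,\dots,L-1$ mixes and then caps with parameters $(\varepsilon_\ell,x_\ell)$. Stage $L$ mixes and then places one cache above everything, with one slot per public item. It declares all these items private, and we put $\varepsilon_L=x_L=1$. The top cache is joined to the origin by an edge of weight 1. All other weights are 0. The result is a hierarchy of depth $L$, and we give its items independent uniform names.

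Say that an item has *class $\ell$* if it became private at stage $\ell$. Each cache has exactly enough room for the items that became private at it, and all requests for those items pass through it. Thus the optimum serves every request. The share of all traffic that belongs to class $\ell$ is
$$\mu_\ell=\varepsilon_\ell x_\ell\prod_{j<\ell}(1-\varepsilon_jx_j).$$
For $j<L$, the share of a public item's traffic that passes through capped copies at stage $j$ is
$$\kappa_j=\frac{\varepsilon_j(1-x_j)}{1-\varepsilon_jx_j}\le\varepsilon_j .$$

Capping hides from a cache which items are its own responsibility. Mixing ensures that the traffic reaching a cache for a public item depends on almost nothing but that item's name. The next lemma combines the two effects.

**Lemma 1.** *Fix $L$, parameters $\varepsilon_\ell$ and rational $x_\ell$ as above, and $\eta>0$. The sizes $N'$ can be chosen so that the following holds for every myopic policy, every time $t$, and every value of the shared seed. There are functions $u_\ell:[0,1]\to[0,1]$ with $\int u_\ell\le bx_\ell$ such that, for each $\ell<L$, the expected fraction of class-$\ell$ traffic reaching the origin at time $t$ is at least*
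$$\int_0^1(1-u_\ell(a))\prod_{j<\ell}\big(1-\kappa_ju_j(a)\big)\,da-\eta. \tag{3}$$
*If the policy is symmetric, each $u_\ell$ is constant.*

Here $u_\ell(a)$ is the probability that a stage-$\ell$ cache holds an item named $a$ that is public in the template below it. The proof is in Appendix A.

### 4.2 Proof of Theorem 1

In each case we bound the expected gain at every time $t$, averaged over a random instance. By Fatou's lemma, some fixed instance then satisfies the same bound for the lower limit of the time average.

**(a)** The case $d=1$ is immediate, because the optimum serves every request. For $d\ge2$, take $L=d$ and $\varepsilon_\ell=1$, so that $\kappa_\ell=1$. Take $x_\ell\in(0,1/b)$ for $\ell<d$. The functions $u_\ell$ are constant, so the share of traffic reaching the origin is at least
$$\sum_{\ell<d}x_\ell(1-bx_\ell)\prod_{j<\ell}(1-x_j)(1-bx_j)-\eta. \tag{4}$$
Substituting $y=bx$ in (2) gives
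$$1-\Gamma_n=\max_{0\le x\le1/b}(1-bx)\big(x+(1-x)(1-\Gamma_{n-1})\big).$$
Unrolling this recursion shows that the supremum of the sum in (4), over rational parameters, is $1-\Gamma_d$. For $d=2$ only class 1 is used. Its bound (3) is linear in $u_1$, so symmetry is not needed.

**(b)** Take an integer $k\ge2$ and $L=k^3$. Put $\eta=1/k$, and $\varepsilon_\ell=x_\ell=1/k$ for $\ell<L$. For $u\in[0,1]$,
$$1-\kappa_ju\ \ge\ 1-u/k\ \ge\ (1-1/k)^u .$$
Dropping the factor $1-u_\ell$ changes the integral in (3) by at most $b/k$. By Jensen's inequality, (3) is therefore at least
$$(1-1/k)^{\sum_{j<\ell}\int u_j}-\frac{b+1}k\ \ge\ (1-1/k)^{kb\tau_\ell}-\frac{b+1}k,\qquad \tau_\ell=\frac{\ell-1}{k^2}.$$
As $k\to\infty$, the right side is $e^{-b\tau_\ell}-o(1)$, uniformly in $\ell$. The distribution of $\tau_\ell$ under the weights $\mu_\ell$ converges to the exponential distribution of mean 1, and $\mu_L\to0$. The share of traffic reaching the origin is thus at least
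$$\int_0^\infty e^{-\tau}e^{-b\tau}\,d\tau-o(1)=\frac1{b+1}-o(1).$$

**(c)** First take one cache with one slot and $N$ items of rate 1. A uniformly random item has miss cost $M$, and the others have miss cost 1. Then $F^*=M$, while a myopic policy has expected gain at most $1+(M-1)/N$. Letting $N\to\infty$ gives the bound $1/M$.

Next take the hierarchy of part (b) with $b=1$, and put $q_\ell=1-e^{-\tau_\ell}$. The policy serves at most a fraction $q_\ell+o(1)$ of class $\ell$. Under the weights $\mu_\ell$, the value $q_\ell$ is asymptotically uniform on $[0,1]$.

Let $g=1/(1+\sqrt M)$. Replace the origin by two sources, at costs $M$ and 1 from the top cache, and place class $\ell$ at the expensive source exactly when $q_\ell<g$. This changes nothing that the policy sees. In the limit, its gain minus $gF^*$, per unit of traffic, is at most
$$M\int_0^g(q-g)\,dq+\int_g^1(q-g)\,dq=\frac{(1-g)^2-Mg^2}{2}=0 .$$
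Hence the ratio is at most $g$. ∎

## 5. Optimal Myopic Caching

We now match every bound of Theorem 1. The policies work on arbitrary topologies, including those in which different paths visit the same caches in different orders.

### 5.1 Algorithm Overview

As in [1], each cache adapts a fractional state by projected gradient steps and samples its contents from that state. The difference is the direction of the step, which is here a weighted count of the cache's own requests.

Cache $v$ keeps a vector $y_v$ in
$$\mathcal D_v=\Big\{y\ge0:\ \sum_iy_i\le bc_v\Big\},$$
initially zero. Write $\hat y_{vi}=\min\{y_{vi},1\}$. Time is divided into periods, and period $j$ has length $j$. Every request starts out *live*.

> **Algorithm 1** (at cache $v$, in period $j$)
>
> 1. Using private coins, draw a *target set* of at most $bc_v$ items that contains each $i$ with probability $\hat y_{vi}$. Evict all items outside it. Set $z_v=0$.
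> 2. When a live request for $i$ arrives, compute a weight $\psi\in[0,1]$ from its tag and from $y_{vi}$. Add $\psi$ to $z_{vi}$.
> 3. If $i$ is stored, serve the request. Otherwise update its tag and forward it. If $i$ is in the target set but not yet stored, mark the request *dead* and store the item when the response returns.
> 4. Serve or forward dead requests with no other effect.
> 5. At the end of the period, replace $y_v$ by the Euclidean projection of $y_v+j^{-3/2}z_v$ onto $\mathcal D_v$.

Step 1 is done by systematic sampling [18], which is also the placement method of [1]. Lay intervals of lengths $\hat y_{vi}$ end to end in a uniformly random order. Then select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$.

The algorithm is symmetric and myopic, and it stores an item only when a response passes through.

### 5.2 Choosing the Weights

Fix a request, and let $y_k$ be the state for its item at the $k$-th cache on its path. Let
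$$\rho_k=\prod_{j<k}(1-\hat y_j).$$
Given the states, $\rho_k$ is the probability that the request arrives live at that cache. We use one of three rules, each with a target ratio $\Gamma$.

**Rule A (uniform networks of depth at most $d$).** Here $\Gamma=\Gamma_d$, and the tag is the hop count $k$. Set
$$\psi_k=(1-\hat y_k)\,\Gamma_{d-k}\quad\text{for }k<d,\qquad \psi_d=\mathbf 1[y_d<1].$$

**Rule B (uniform networks of any depth).** Here $\Gamma=\Gamma_\infty$, and no tag is needed. Set $\psi_k=(1-\hat y_k)\,\Gamma_\infty$.

**Rule C (spread $M$, any depth, $b=1$).** Here $\Gamma=\Gamma(M)$, and the tag is $\rho_k$. Let
$$P(q)=\frac{M(\Gamma q-q^2/2)}{1-q}\qquad\text{for }0\le q\le\Gamma,$$
and extend $P$ to $[\Gamma,1]$ along its tangent at $\Gamma$. Set $\psi_k=(1-\hat y_k)\,P'(1-\rho_{k+1})$.

The factor $1-\hat y_k$ is the probability of a local miss. In expectation, then, the caches count misses and not requests, except at hop $d$ of Rule A. This makes a cache spread its probability over items of similar popularity, where LFU would commit to the most popular one.

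Under all three rules, $\psi_k=0$ when $y_k\ge1$. Hence $\psi_ky_k=\psi_k\hat y_k$.

**Lemma 2.** *Under each rule, $\psi_k\in[0,1]$. Moreover, let $y_1,\dots,y_m\ge0$ and $x_1,\dots,x_m\in\{0,1\}$, with $m\le d$ under Rule A. Let $\alpha=1$ under Rules A and B, and $\alpha\in[1,M]$ under Rule C. Then*
$$\alpha(1-\rho_{m+1})+\sum_{k=1}^m\rho_k\psi_k\Big(x_k-\frac{\hat y_k}b\Big)\ \ge\ \Gamma\,\alpha\max_kx_k . \tag{5}$$

*Proof.* Under Rules A and B, the range of $\psi_k$ is clear. Put $S_{m+1}=0$ and
$$S_k=\hat y_k\Big(1-\frac{\psi_k}b\Big)+\psi_kx_k+(1-\hat y_k)S_{k+1}.$$
Since $1-\rho_{m+1}=\sum_k\rho_k\hat y_k$, the left side of (5) equals $S_1$. Every $S_k$ is nonnegative, which settles the case in which all $x_k$ vanish.

For Rule A, we show by downward induction that $S_k\ge\Gamma_{d-k+1}$ whenever $x_j=1$ for some $j\ge k$.

If $k=d$, then $x_d=1$, and either $\psi_d=1$, or $\psi_d=0$ and $\hat y_d=1$. In both cases $S_d\ge1$.

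If $k<d$, then either $x_k=1$ or, by induction, $S_{k+1}\ge\Gamma_{d-k}$. In both cases the last two terms of $S_k$ sum to at least $(1-\hat y_k)\Gamma_{d-k}=\psi_k$. By (2),
$$S_k\ \ge\ \hat y_k+(1-\hat y_k)\Big(1-\frac{\hat y_k}b\Big)\Gamma_{d-k}\ \ge\ \Gamma_{d-k+1}.$$

The same inductive step proves the claim for Rule B, because $\Gamma_\infty$ is a fixed point of (2). Rule C is treated in Appendix B. ∎

### 5.3 Convergence

Summed over requests, the second term of (5) is the regret of the gradient steps, which grows sublinearly. This gives the guarantee.

**Theorem 2.** *Run Algorithm 1 with Rule A, B, or C on a network of the corresponding class. Fix any request sequence in advance, ending in period $J$ and having $n_j$ requests in period $j$. For every allocation $X^*$ that respects the capacities $c_v$,*
$$\mathbb E[\text{total saving}]\ \ge\ \Gamma\cdot(\text{total saving of }X^*)-O\Big(J^{3/2}+\sum_{j\le J}j^{-3/2}n_j^2\Big).$$
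*The implied constant depends on $b$, $M$, the capacities, and $\max_v\sigma_v$, but not on the catalog. Under Poisson demand, the expected error up to time $T$ is $O(T^{3/4})$. The three rules therefore have ratios $\Gamma_d$, $b/(b+1)$, and $\Gamma(M)$, matching Theorem 1.*

*Proof.* We use the standard bound for online gradient ascent [15]. On a compact convex set of diameter $D$, with nonincreasing steps $\gamma_j$ and arbitrary vectors $z^{(j)}$, every point $y^*$ of the set satisfies
$$\sum_{j\le J}\langle z^{(j)},y^*-y^{(j)}\rangle\le\frac{D^2}{2\gamma_J}+\frac12\sum_{j\le J}\gamma_j\|z^{(j)}\|^2 .$$
At cache $v$, take $y^*=bx_v^*\in\mathcal D_v$. Since $D^2\le2b^2c_v^2$ and $\|z_v^{(j)}\|\le n_j$,
$$\sum_{j\le J}\Big\langle z_v^{(j)},\,x_v^*-\frac{y_v^{(j)}}b\Big\rangle\ \le\ E_v:=bc_v^2J^{3/2}+\frac1{2b}\sum_{j\le J}j^{-3/2}n_j^2 . \tag{6}$$

Fix $\theta\ge0$, and let $V_\theta$ be the set of caches with $\sigma_v>\theta$. Savings do not increase along a path, so $V_\theta$ contains an initial segment of the caches on each path.

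Condition on the states at the start of a period. The target sets are then independent across caches. Consider a request in that period whose path has $m$ caches in $V_\theta$. Its item is in the target set of at least one of them with probability $1-\rho_{m+1}$. Its expected contribution to $z$ at the $k$-th of them is $\rho_k\psi_k$.

Apply (5) with $\alpha=\alpha_r$ and with $x_k$ taken from $X^*$. Sum over all requests, take expectations, and use (6) for each $v\in V_\theta$. This gives
$$\sum_r\alpha_r\Pr[\text{some }v\in V_\theta\text{ on the path of }r\text{ targets its item}]
\ \ge\ \Gamma\sum_r\alpha_r\mathbf 1[X^*\text{ serves }r\text{ in }V_\theta]-\sum_vE_v .$$

Now integrate over $\theta\in[0,\max_v\sigma_v]$. By (1), the sum multiplied by $\Gamma$ becomes the total saving of $X^*$. The left side becomes the expected saving that the algorithm would obtain if every cache already held its whole target set.

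The actual saving is smaller only on requests that are marked dead. Cache $v$ marks at most $bc_v$ requests per period, and each loses at most $M\max_v\sigma_v$. This adds $O(J)$ to the error and proves the first claim.

Under Poisson demand, condition on the arrivals. Then $J=O(\sqrt T)$ and $\mathbb En_j^2=O(j^2)$, so the expected error is $O(T^{3/4})$. The expected total saving up to time $T$ is $\int_0^T\mathbb EF(X(t))\,dt$ for the algorithm, and $TF^*$ for the optimum. ∎

## 6. Greedy Path Replication

### 6.1 Algorithm Overview

We analyze Algorithm 3 of [1]. Cache $v$ keeps scores $z_{vi}$, initially zero, that decay exponentially at rate $\beta>0$. When a response carrying $i$ reaches $v$, the score $z_{vi}$ increases by $\beta$ times the total weight of the edges that the response has crossed so far. The cache always holds $c_v$ items of highest score. The policy is not myopic, since this weight comes from upstream.

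The policy has two weaknesses. An item earns no score while it is cached, so even the best item is eventually displaced. Also, caches that see the same responses make the same choices, so they can duplicate one another. These two effects determine its worst case exactly.

### 6.2 Formal Properties

Write $\langle Y\rangle=\frac1T\int_0^T\mathbb E\,Y(t)\,dt$.

**Theorem 3.** *The following hold for any initial contents and any tie-breaking rule.*

*(a) On every network of depth at most $d$, with arbitrary weights, there is a constant $K$, independent of $\beta$, such that*
$$\liminf_{T\to\infty}\,\langle F(X)\rangle\ \ge\ \Big(\frac1d-\frac1{4d^2}\Big)F^*-K\sqrt\beta .$$

*(b) For every $d$ and $\eta>0$, there is a hierarchy of depth $d$ on which, for all sufficiently small $\beta$,*
$$\limsup_{T\to\infty}\,\langle F(X)\rangle\ \le\ \Big(\frac1d-\frac1{4d^2}+\eta\Big)F^* .$$

*Proof.* Let $e$ range over pairs consisting of a request $r$ and an edge of its path. Let $a_e$ be $\lambda_r$ times the weight of that edge. Write $(v,i)\in e$ if $r$ asks for $i$ and $v$ is a cache that precedes the edge. Each $e$ contains at most $d$ pairs $(v,i)$.

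Let $\chi_e(t)$ indicate that $x_{vi}(t)=1$ for some $(v,i)\in e$. Then $F(X(t))=\sum_ea_e\chi_e(t)$. Define $\xi_e(t)\in[0,1]$ by
$$\dot\xi_e=\beta(\chi_e-\xi_e),\qquad \xi_e(0)=1 .$$

The jumps of $z_{vi}$ accumulate at conditional rate $\beta\sum_{e\ni(v,i)}a_e(1-\chi_e)$. Therefore
$$z_{vi}(t)=\sum_{e\ni(v,i)}a_e\big(1-\xi_e(t)\big)+\int_0^t\beta e^{-\beta(t-s)}\,dW_{vi}(s), \tag{7}$$
where $W_{vi}$ is a compensated jump martingale whose jump sizes and jump rate are bounded independently of $\beta$. The integral has second moment $O\big(\int_0^t\beta^2e^{-2\beta s}ds\big)=O(\beta)$. Let $\Delta(t)$ be the sum of the absolute values of these integrals over all $(v,i)$. Then $\mathbb E\Delta(t)\le K\sqrt\beta$ for all $t$.

Put $q_e=\langle\chi_e\rangle$. Averaging the derivatives of $\xi_e$ and $\xi_e^2$ gives, as $T\to\infty$ with $\beta$ fixed,
$$\langle\xi_e\rangle=q_e+o(1),\qquad \langle\chi_e\xi_e\rangle=\langle\xi_e^2\rangle+o(1)\ \ge\ q_e^2-o(1). \tag{8}$$

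**(a)** Let $\mathcal O$ be the set of $e$ that contain a pair with $x^*_{vi}=1$, so that $F^*=\sum_{e\in\mathcal O}a_e$. Each cache holds items of highest score, so $\sum x^*_{vi}z_{vi}\le\sum x_{vi}z_{vi}$ at all times. By (7),
$$\sum_{e\in\mathcal O}a_e(1-\xi_e)\ \le\ d\sum_ea_e\chi_e(1-\xi_e)+\Delta .$$
Averaging and using (8), we obtain
$$d\sum_ea_eq_e\ \ge\ \sum_{e\in\mathcal O}a_e\big(1-q_e+dq_e^2\big)-K\sqrt\beta-o(1).$$
The left side is $d\langle F(X)\rangle$. Since $1-q+dq^2\ge1-1/(4d)$ for all $q$, part (a) follows.

**(b)** Take a line of $d$ caches with one slot each. The edges between caches have weight 0, and the edge to the origin has weight 1. All requests enter at the first cache. There are $d$ *heavy* items of rate 1 and $N>d$ *light* items of rate $\lambda=1-1/(2d)$. Thus $F^*=d$.

A request that reaches the origin raises its item's score by $\beta$ at every cache. Other requests raise no score. All caches therefore have identical scores. After the first request reaches the origin, which takes finite expected time, the highest score is almost surely unique. From then on, all caches hold the same item.

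Only one $e$ per item has $a_e>0$, so we index $\chi$, $\xi$, and $q$ by items. Since $\sum_i\chi_i=1$ after the initial phase, we have $\sum_i\xi_i\le1+\zeta(t)$ for some bounded $\zeta(t)\ge0$ that tends to zero almost surely. Some light item thus has $\xi\le1/N+\zeta$.

Whenever a heavy item $i$ is cached, its score is at least that of this light item. By (7),
$$\xi_i\ \le\ \frac1{2d}+\frac1N+\zeta+\Delta\qquad\text{whenever }\chi_i=1 .$$
Multiplying by $\chi_i$, averaging, and using (8) gives
$$q_i^2\le\Big(\frac1{2d}+\frac1N\Big)q_i+K\sqrt\beta+o(1).$$
Hence $q_i\le\frac1{2d}+\frac1N+O(\beta^{1/4})+o(1)$, and
$$\langle F(X)\rangle=\lambda+(1-\lambda)\sum_{i\text{ heavy}}q_i+o(1)\ \le\ 1-\frac1{4d}+\frac1{2N}+O(\beta^{1/4})+o(1).$$
Divide by $F^*=d$, choose $N$ large, and then take $\beta$ small. ∎

Part (a) does not require the scores or the allocation to converge. Part (b) is a worst-case statement, so it is consistent with the good performance observed in [1] on randomly generated demand.

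## 7. Conclusions

On uniform networks, myopic caches can guarantee $3/4$ of the optimal gain with two levels. On hierarchies of unbounded depth they can guarantee $1/2$ and no more. Greedy path replication has a guarantee for arbitrary weights, which no myopic policy has, but that guarantee vanishes as paths grow.

For finite $d\ge3$, we have proved that $\Gamma_d$ is optimal only among symmetric policies. How much a shared hash function helps at these depths remains open, although Theorem 1(b) shows that any advantage vanishes as $d$ grows. The hard hierarchies are also very large, and their capacities differ between levels. It would be useful to know the optimal ratios when the fan-in is bounded.

## Appendix A. Proof of Lemma 1

Choose $\delta>0$ with $L\delta+b\delta/\min_\ell\mu_\ell\le\eta$. When mixing at stage $\ell$, choose $N'$ so that:

1. $N^2/N'\le\delta^2$;
2. $x_\ell N'$ is an integer;
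3. every private item of the mixed template has at most $\delta$ times the rate of a public item.

The third condition holds for large $N'$. Indeed, mixing leaves the rate of each private item unchanged, and it multiplies the public rate by at least $N'-1$, since $N\ge2$. None of these choices depends on the policy.

Fix $t$ and the shared seed. Information travels only upward. The contents at time $t$ of the caches in a copy of a template are therefore a function of the names, arrivals, and coins in that copy. This function is the same for all copies. Both facts remain true with the extra knowledge and free loading allowed in Theorem 1.

For a template $B$, let $A_j$ be the name of public item $j$. Let $R_j\in[0,1]$ be the fraction of that item's rate that leaves $B$ under the contents at time $t$. Define
$$r_B(a)=\frac1N\sum_{j=1}^N\mathbb E[R_j\mid A_j=a].$$
For the initial template, $r_B\equiv1$.

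**Mixing.** Fix a public item $j$ of the mixed template, and condition on its name $a$. Its leaving fraction is the average of its leaving fractions in the copies of $B$ that contain it. It occupies each position equally often in these copies, and all other names are independent and uniform. Its conditional mean is therefore $r_B(a)$.

Two of these copies are conditionally independent unless they share another public item. For two independently and uniformly chosen copies containing $j$, this happens with probability at most $(N-1)^2/(N'-1)\le\delta^2$. The conditional variance of the average is thus at most $\delta^2$. In the mixed template, then,
$$\mathbb E[R_j\mid A_j]=r_B(A_j),\qquad \mathbb E\,|R_j-r_B(A_j)|\le\delta . \tag{9}$$

**Capping.** Let $r_{\ell-1}$ be the function $r_B$ before stage $\ell<L$. By (9), it is also the function of the mixed template, which we now take to have $N$ public items.

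In every capped copy, the $N$ items that are public in the mixed template have independent uniform names, whichever of them are replaced by private items. Each capped copy, together with its new cache, therefore has the same law. Let $H_j$ indicate that the new cache holds the $j$-th of these items, and define
$$u_\ell(a)=\frac1N\sum_j\mathbb E[H_j\mid A_j=a],\qquad
g_\ell(a)=\frac1N\sum_j\mathbb E[R_j(1-H_j)\mid A_j=a].$$

The cache has $bx_\ell N$ slots, so $\int u_\ell\le bx_\ell$. Under a symmetric policy, the law of $(H_1,\dots,H_N)$ does not depend on the names, so $u_\ell$ is constant. By (9),
$$\|g_\ell-r_{\ell-1}(1-u_\ell)\|_1\le\delta . \tag{10}$$

Each position is replaced in exactly $x_\ell N$ capped copies and stays public in the other $(1-x_\ell)N$. This has two consequences. First, the expected fraction of class-$\ell$ traffic that passes its stage-$\ell$ cache unserved is $\int g_\ell$. Second,
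$$r_\ell=(1-\kappa_\ell)\,r_{\ell-1}+\kappa_\ell\,g_\ell .$$
By induction and (10), $\|r_\ell-\prod_{j\le\ell}(1-\kappa_ju_j)\|_1\le\ell\delta$. Using this bound for $\ell-1$, and (10) once more, gives
$$\int g_\ell\ \ge\ \int(1-u_\ell)\prod_{j<\ell}(1-\kappa_ju_j)-\ell\delta . \tag{11}$$

**Later caches.** A stage-$k$ cache has $b$ slots for each class-$k$ item below it. By condition 3, an item of an earlier class has at most $\delta$ times the rate of such an item. The stage-$k$ caches together thus serve, from earlier classes, at most a share $b\delta\mu_k$ of all traffic.

Summed over $k$, this share is at most $b\delta$. It is therefore at most a fraction $b\delta/\mu_\ell$ of class $\ell$. Subtracting this from (11) proves (3). ∎

## Appendix B. Proof of Lemma 2 for Rule C

Here $b=1$ and $\Gamma=\Gamma(M)\le1/2$. For $q\le\Gamma$, differentiation gives
$$P'(q)=M\Big(\frac12-\frac{1/2-\Gamma}{(1-q)^2}\Big).$$
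Thus $P$ is concave on $[0,1]$, and $P(0)=0$. The two terms in the definition of $\Gamma(M)$ give
$$P'(0)=M\Gamma\le1,\qquad 0<P'(\Gamma)=\frac{M\Gamma^2}{2(1-\Gamma)^2}\le\frac12 .$$
In particular, $\psi_k\in[0,1]$.

Let $G(q)=(1-q)P'(q)-P(q)$, which is the derivative of $(1-q)P(q)$. For $q\le\Gamma$, we have $G(q)=M(\Gamma-q)$. For $q>\Gamma$, we have $G'(q)=-2P'(\Gamma)\ge-1$, so $G(q)\ge\Gamma-q$. In both cases,
$$G(q)\ge\alpha(\Gamma-q)\qquad\text{for all }\alpha\in[1,M]. \tag{12}$$

Put $q_k=1-\rho_k$, so that $q_{k+1}-q_k=\rho_k\hat y_k$. By concavity,
$$\rho_k\psi_k\hat y_k\le(q_{k+1}-q_k)P'(q_{k+1})\le P(q_{k+1})-P(q_k).$$
The left side of (5) is therefore at least
$$\alpha q_{m+1}-P(q_{m+1})+\sum_k\rho_k\psi_kx_k .$$
The function $\alpha q-P(q)$ vanishes at 0 and is nondecreasing, because $P'\le1\le\alpha$. This proves (5) when all $x_k$ vanish.

If $x_k=1$, put $q=q_{k+1}\le q_{m+1}$. Then $\rho_k\psi_k=(1-q)P'(q)$, so the left side of (5) is at least $\alpha q+G(q)$. By (12), this is at least $\alpha\Gamma$. ∎
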